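# A Li–Yau Inequality That Turns Imitation into Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score of every positive heat flow in $\mathbb R^d$ obeys the Li–Yau inequality $\operatorname{div}s\ge -d/(2t)$, with equality for a Dirac mass. We replace $d$ by $d-k$, allow lower-order terms, and use the result as a constraint on learning.

The improved inequality holds for smooth positive densities on closed $k$-dimensional submanifolds. Conversely, a measure satisfying it for all values of its auxiliary parameter is carried by a $C^{1,\alpha}$ manifold near each point where its $k$-density, restricted to the support, is positive and continuous.

Our main theorem concerns $N$ noiseless samples from a smooth positive density on an unknown closed $k$-manifold, with bounds on the reach and on the density. We maximize the likelihood over all heat flows obeying the inequality, with a sufficiently large remainder. This is a convex problem, with no bandwidth and no early stopping. For $k\ge4$, and up to logarithms, the learned distribution typically lies at distance at least of order $N^{-1/k}$ from the training points and at most of order $N^{-2/k}$ from the manifold. At noise levels $\sqrt t\le N^{-1/k}$, its heat flow approximates the population heat flow in $L^1$ at the minimax rate $\min\{1,N^{-2/k}/\sqrt t\}$. The constants do not depend on $d$. For $k\le3$ we obtain slower rates.

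## 1. Introduction

A generative model must produce points that resemble the data without being copies of it. When the data lie on a $k$-dimensional manifold in $\mathbb R^d$, these requirements concern two distances. A generated point should be close to the manifold, and it should not be close to any of the $N$ training points.

Liu and Zuazua [14] studied this tension through the Li–Yau inequality [13]. They showed that it controls the backward Fokker–Planck equation, and that the empirical score drives the samples onto the training set. They attributed this behavior to the $1/t$ singularity of the divergence of the score, proposed regularizing that divergence, and asked how doing so affects the balance between imitation and generation. Their other remedy, early stopping, adds isotropic noise. It therefore moves a sample away from the manifold as much as it moves it away from a training point.

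We show that a single inequality of Li–Yau type separates the two distances:
$$
\operatorname{div}s+\beta|s|^2\ \ge\ -\frac{d-k}{2t}-\lambda .
$$
For $k=0$ it holds for every heat flow, and maximum likelihood returns the empirical measure. Suppose instead that $k\ge4$ is the dimension of a closed, regular data manifold and that $\lambda$ is large enough. Then, up to logarithms, maximum likelihood returns a distribution whose typical distance to the manifold is at most the *square* of the sample spacing. Its typical distance to the training set is at least of the order of that spacing. Its heat flow remains accurate down to the smallest noise level at which any estimator can be accurate.

Two features of the setting should be kept in mind. We optimize over scores of heat flows, a class containing both the empirical and the population score, and not over arbitrary vector fields. The training criterion is the likelihood, and not the denoising loss.

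**1.1. Organization.** Section 2 introduces the constraint. Section 3 relates it to the geometry of the data. Section 4 states the main theorem and the matching lower bound, and discusses earlier work. The proofs are in Section 5, and Section 6 lists open questions.

## 2. Preliminaries and overview of the results

**2.1. The model and the constraint.** Fix $T\ge1$ and let $Q=\mathbb R^d\times(0,T]$. For a compactly supported probability measure $\mu$, set
$$
G_t(x)=(4\pi t)^{-d/2}e^{-|x|^2/4t},\qquad u_\mu(t)=G_t*\mu,\qquad s_\mu=\nabla\log u_\mu .
$$
As in [14], the law $v(t)$ of the generative process with viscosity $\epsilon\ge0$ solves, backward in time,
$$
\partial_tv+\epsilon\Delta v-(1+\epsilon)\operatorname{div}(s_\mu v)=0,\qquad v(T)=v_T. \tag{2.1}
$$

**Definition 2.1.** Let $k\in[0,d]$, $\beta\in(0,1]$ and $\lambda\ge0$. The measure $\mu$ satisfies $\mathrm{LY}(k,\beta,\lambda)$ if
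$$
\operatorname{div}s_\mu+\beta|s_\mu|^2\ \ge\ -\frac{d-k}{2t}-\lambda\qquad\text{in }Q. \tag{2.2}
$$
For a fixed radius $R$, let $\mathcal C(k,\beta,\lambda)$ be the set of probability measures on $\overline B_R$ with this property.

It is convenient to normalize the Gaussian in dimension $k$:
$$
g_t(x)=(4\pi t)^{-k/2}e^{-|x|^2/4t},\qquad U_\mu(\cdot,t)=g_t*\mu=(4\pi t)^{(d-k)/2}u_\mu(t).
$$
Since $\partial_t\log u_\mu=\operatorname{div}s_\mu+|s_\mu|^2$, inequality (2.2) is equivalent to
$$
\partial_t\log U_\mu\ \ge\ (1-\beta)|s_\mu|^2-\lambda. \tag{2.3}
$$
This has three immediate consequences.

*Monotonicity.* The function $t\mapsto e^{\lambda t}U_\mu(x,t)$ is nondecreasing. Hence the $k$-density
$$
\Theta_\mu(x)=U_\mu(x,0):=\lim_{t\to0^+}U_\mu(x,t)=\inf_{0<t\le T}e^{\lambda t}U_\mu(x,t)
$$
exists everywhere. It is linear in $\mu$, and upper semicontinuous in $x$ and in $\mu$.

*Growth.* Put $t_*=1/(1+\lambda)$. For $\rho^2\le t_*$ we have $U_\mu(x,\rho^2)\le e\,(4\pi t_*)^{-k/2}$, and therefore
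$$
\mu(\overline B(x,\rho))\le4(1+\lambda)^{k/2}\rho^k. \tag{2.4}
$$
For larger $\rho$ this bound is trivial.

*Convexity.* Inequality (2.3) is equivalent to the linear inequalities
$$
\partial_tU_\mu+(1-\beta)\big(2\langle a,\nabla U_\mu\rangle+|a|^2U_\mu\big)+\lambda U_\mu\ge0,\qquad a\in\mathbb R^d .
$$
Thus $\mathcal C(k,\beta,\lambda)$ is convex and weakly compact.

**2.2. What is new.**

- *A codimensional inequality.* We prove (2.2) for weighted submanifolds, with an explicit remainder (Theorem 3.1).
- *A converse.* The inequalities (2.2) force manifold structure wherever the density is positive and continuous (Theorem 3.3).
- *Generalization from the constraint alone.* Maximum likelihood over $\mathcal C(k,\beta,\lambda)$ learns regular manifold data (Theorem 4.1). For $k\ge4$ it does so at the optimal small-noise rate, up to logarithms (Theorem 4.6).

## 3. The inequality and the manifold hypothesis

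For a submanifold $M$, write $\sigma=\mathcal H^k|_M$. The mean curvature vector $H$ is normalized by $\int\operatorname{div}_MX\,d\sigma=-\int\langle X,H\rangle\,d\sigma$.

**Theorem 3.1** (Codimensional Li–Yau inequality). *Let $M\subset\mathbb R^d$ be a smooth compact $k$-dimensional submanifold without boundary. Let $\mu=\theta\sigma$ be a probability measure with $\theta$ smooth and positive. If $|H|\le h$ and $\Delta_M\log\theta\ge-\kappa$, where $\kappa\ge0$, then*
$$
\mu\ \text{ satisfies }\ \mathrm{LY}\Big(k,\beta,\kappa+\frac{h^2}{4\beta}\Big)\qquad\text{for every }\beta\in(0,1]. \tag{3.1}
$$

**Remark 3.2.** The estimate holds at every point and every time. It involves neither the reach nor the full second fundamental form. For $\beta=1$ it is an equality at the center of a round sphere of radius $\rho$ with uniform density, at time $t=\rho^2/k$.

**Theorem 3.3** (Converse). *Let $k\in(0,d]$ be a real number, $h>0$ and $\kappa\ge0$. Let $\mu$ be a probability measure with compact support $S$ that satisfies (3.1). Suppose that $\Theta_\mu|_S$ is positive and continuous at $y_0\in S$.*

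*Then $k$ is an integer. For each $\alpha\in(0,1)$ there is a neighborhood of $y_0$ in which $S$ is a $k$-dimensional $C^{1,\alpha}$ submanifold and $\mu=\Theta_\mu\mathcal H^k|_S$.*

*In particular, if $\Theta_\mu>0$ on $S$, then $S$ is such a submanifold on a relatively open dense subset.*

**Remark 3.4.** Singular points cannot be excluded. By convexity, the average of the uniform measures on two crossing spheres satisfies (3.1).

## 4. From memorization to generation

**4.1. Constrained maximum likelihood.** Let $Y_1,\dots,Y_N$, with $N\ge3$, be independent samples from $u_0$, and write $u(t)=G_t*u_0$.

**Assumption A.** Let $1\le k<d$ be an integer and let $L\ge1$.

1. $M\subset\overline B_R$ is a smooth compact $k$-dimensional submanifold without boundary, with reach at least $1/L$.
2. $u_0=\theta\sigma$, where $\log\theta$ is smooth and $L$-Lipschitz for the Euclidean distance, $|\log\theta|\le L$, and $\Delta_M\log\theta\ge-L$.

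The reach bound gives $|H|\le kL$. By Theorem 3.1, $u_0\in\mathcal C(k,\beta,\lambda)$ whenever
$$
\lambda\ge L+\frac{k^2L^2}{4\beta}. \tag{4.1}
$$

For $\tau\in[0,T]$, define the loss
$$
\mathcal L_\tau(\mu)=-\frac1N\sum_{i=1}^N\log U_\mu(Y_i,\tau).
$$
For $\tau>0$ this is, up to a constant, the negative log-likelihood of the model stopped at time $\tau$. The value $\tau=0$ means that there is no early stopping. In terms of the score,
$$
\mathcal L_\tau(\mu)=\frac1N\sum_{i}\Big[\int_\tau^T\Big(\operatorname{div}s_\mu+|s_\mu|^2+\frac{d-k}{2t}\Big)(Y_i,t)\,dt-\log U_\mu(Y_i,T)\Big].
$$
The loss is convex and lower semicontinuous on $\mathcal C(k,\beta,\lambda)$, so it has a minimizer under (4.1). For $k=0$ and $\tau=0$, the constraint is void and $\Theta_\mu(y)=\mu(\{y\})$. The minimizer is then the empirical measure.

Write $d_M=\operatorname{dist}(\cdot,M)$ and
$$
r=\Big(\frac{\log N}{N}\Big)^{1/k},\qquad
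\gamma_N=\begin{cases}r^2,&k\ge5,\\ r^2\log N,&k=4,\\ r^{k/2},&k\le3.\end{cases}
$$

**Theorem 4.1** (Generation under the Li–Yau constraint). *Let Assumption A and (4.1) hold. Let $\tau\in[0,r^2]$ and $\gamma\ge(1+\lambda)\gamma_N$. There is a constant $C$, depending only on $k$ and $L$, such that the following holds with probability at least $1-1/N$.*

*Every $\mu\in\mathcal C(k,\beta,\lambda)$ with $\mathcal L_\tau(\mu)\le\mathcal L_\tau(u_0)+\gamma$, and in particular every minimizer, satisfies:*

(i) *Novelty. For every $a>0$,*
$$
\mu\Big\{z:\min_i|z-Y_i|\le aN^{-1/k}\Big\}\le4(1+\lambda)^{k/2}a^k .
$$

(ii) *Fidelity.*
$$
\int\min\{d_M(z),r\}^2\,d\mu(z)\le C\gamma r^2 .
$$

(iii) *Recovery of the population heat flow. For every $t>0$,*
$$
\|u_\mu(t)-u(t)\|_{L^1(\mathbb R^d)}\le C\sqrt\gamma\,\Big(1+\frac r{\sqrt t}\Big).
$$

For $k\ge5$ and fixed $\lambda$, take $\gamma=(1+\lambda)r^2$. Then (ii) says that all but a fraction $O(A^{-2})$ of the mass lies within $Ar^2$ of $M$, for $1\le A\le1/r$. The bound in (iii) is $O(r+r^2/\sqrt t)$.

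**Remark 4.2** (The sampler). The function $u_\mu$ solves the equation in (2.1), and that equation is an $L^1$ contraction. For $v_T=G_T$ and any $\epsilon\ge0$, this gives
$$
\|v(t)-u_\mu(t)\|_{L^1}\le\|G_T-u_\mu(T)\|_{L^1}\le R/\sqrt T .
$$
Any weak limit of $v(t)$ as $t\to0^+$ is thus within $R/\sqrt T$ of $\mu$ in total variation. The theorem therefore describes the output of the diffusion model, up to this initialization error.

**Remark 4.3** (Outliers). Let $\tau>0$, add $m$ arbitrary points to the sample, and let $\hat\mu$ minimize the enlarged loss. Differentiating along the segment from $\hat\mu$ to $u_0$ gives
$$
\sum_{i\le N}\frac{U_{u_0}(Y_i,\tau)}{U_{\hat\mu}(Y_i,\tau)}\le N+m .
$$
By Jensen's inequality, $\mathcal L_\tau(\hat\mu)\le\mathcal L_\tau(u_0)+m/N$. Hence (ii) and (iii) hold with $\gamma=(1+\lambda)\gamma_N+m/N$.

**Remark 4.4** (The constants $k$ and $L$ need not be known). Fix $\beta$, and take $\tau=0$ and $\lambda=\log N$, so that (4.1) holds for large $N$. If we use an integer $j<k$ in place of $k$, monotonicity and (5.5) below give $\frac1N\sum_i\Theta_\mu(Y_i)\le Cr^{k-j}$. The optimal loss is then at least $\log(1/r)-C$. For $j=k$ it is at most $L$. So for large $N$, on the event of the theorem, $k$ is the smallest $j$ whose optimal loss is below $\sqrt{\log N}$.

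**Remark 4.5** (Arbitrary vector fields). The restriction to scores of heat flows cannot simply be dropped. The field $-\frac{d-k}{2dt}(x-Y_1)$ satisfies (2.2), yet its deterministic flow sends every point to $Y_1$.

**4.2. Optimality.** For fixed $d$, the empirical heat flow $u_N(t)$ satisfies $\|u_N(t)-u(t)\|_{L^1}\to2$ whenever $\sqrt t\ll N^{-1/k}$. Indeed, it concentrates on $N$ balls of radius $O(\sqrt t)$, whose total mass under $u(t)$ is $O(Nt^{k/2})$. Theorem 4.1 gives information far below this scale, and for $k\ge4$ that information is essentially optimal.

**Theorem 4.6** (Lower bound). *For every $k\ge1$ there are $L,R,c>0$ such that, for all $d>k$ and $0<t\le N^{-2/k}$,*
$$
\inf_{\hat w}\ \sup_{u_0}\ \mathbb E\,\|\hat w-u(t)\|_{L^1}\ \ge\ c\min\Big\{1,\frac{N^{-2/k}}{\sqrt t}\Big\}.
$$
*The infimum is over all estimators based on $N$ samples, and the supremum is over all $u_0$ satisfying Assumption A.*

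For $k\ge4$ and fixed $\lambda$, this matches Theorem 4.1(iii) up to logarithms. For $k\le3$ the two bounds do not match.

**4.3. Related work and our contribution.**

*Generalization of diffusion models.* Near-minimax Wasserstein rates on manifolds are known for suitably sized networks with early stopping [3, 19], and for constrained Sobolev classes [4]. Lyu et al. [15] avoid memorization by modifying the last step of the empirical sampler.

The closest results are two recent ones. Shen, Hsieh and He [17] recover the manifold at the minimax rate from potentials that solve an eikonal equation and obey smoothness, rank, anchoring and tangent-space constraints. Chen and Slepčev [5] learn a projection map whose image is a manifold through the data, with second-order accuracy. Those results produce a smooth manifold, which ours does not, and [17] also exploits higher smoothness.

Theorem 4.1 instead uses one scalar, one-sided, convex constraint, which is independent of the sample. The admissible measures need not lie on any manifold, and no tangent spaces or bandwidths are estimated. The conclusion controls the full noised distribution in $L^1$ below the sample spacing.

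*Manifold estimation.* The scale $N^{-2/k}$ is not new. It is the minimax scale for estimating $C^2$ manifolds [1, 10], and Divol [8] estimates measures on unknown manifolds at minimax rates. Our contribution is that the Li–Yau constraint alone makes maximum likelihood reach this scale. The estimator plays the role for manifolds that the log-concave estimator [6] plays for densities. Theorem 4.6 uses the usual Assouad construction.

*Geometry.* For minimal submanifolds with constant density, (2.3) with $\beta=\lambda=0$ is the differential form of Zhu's moving-centre version [20, Thm. 2.2] of Huisken's formula [11]. Theorem 3.1 extends that computation to weights and to nonzero mean curvature.

Theorem 3.3 is a result of Allard type [2] that assumes no varifold structure. Its proof borrows three ideas: moments of uniform measures [16], regularity from weighted monotonicity [7], and blow-up to a Liouville theorem [18].

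Finally, $d+2t(\operatorname{div}s+|s|^2)$ is used in [12] to estimate local dimension. For $\beta=1$, our constraint bounds that quantity from below by $k-2\lambda t$.

## 5. Proofs of the main results

### 5.1. Proof of Theorem 3.1

Fix $(x,t)\in Q$. Let $\mathbb E$ denote integration in $y$ against the probability measure proportional to $G_t(x-y)\theta(y)\,d\sigma(y)$. Put $\xi=(y-x)/2t$ and $b=\nabla_M\log\theta$. Superscripts $\top$ and $\perp$ denote tangential and normal components at $y$. Differentiating the heat kernel gives
$$
s_\mu=\mathbb E\xi,\qquad \operatorname{div}s_\mu+|s_\mu|^2+\frac{d-k}{2t}=\mathbb E|\xi|^2-\frac k{2t}.
$$
For any smooth field $X:M\to\mathbb R^d$, the divergence theorem reads
$$
\mathbb E\big[\operatorname{div}_MX+\langle X,H+b-\xi^\top\rangle\big]=0 .
$$
Set $Z=\xi^\perp+H+b$. Constant fields $X$ give $s_\mu=\mathbb EZ$. The field $X=\xi+b$ gives
$$
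\mathbb E|\xi^\top|^2-\frac k{2t}=\mathbb E\big[\Delta_M\log\theta+\langle\xi^\perp,H\rangle+|b|^2\big].
$$
Since $|\xi^\perp|^2+\langle\xi^\perp,H\rangle+|b|^2=|Z|^2-\langle Z,H\rangle$, we obtain the identity
$$
\operatorname{div}s_\mu+\beta|s_\mu|^2+\frac{d-k}{2t}
=\mathbb E\big[|Z|^2-\langle Z,H\rangle+\Delta_M\log\theta\big]-(1-\beta)|\mathbb EZ|^2 .
$$
Now use $|\mathbb EZ|^2\le\mathbb E|Z|^2$ and $\beta|Z|^2-\langle Z,H\rangle\ge-|H|^2/(4\beta)$. ∎

### 5.2. Proof of Theorem 3.3

Multiply $\mu$ by a constant so that $\Theta_\mu(y_0)=1$. By (2.4), $\mu(B(x,\rho))\le C\rho^k$ for all $x$ and $\rho$. This bound justifies the passages to the limit in Gaussian integrals below.

**Step 1** (Blow-ups are planes). Let $y_j\in S$ with $y_j\to y_0$, and let $\rho_j\to0$. Set
$$
\mu_j=\rho_j^{-k}\mu(y_j+\rho_j\,\cdot),\qquad S_j=(S-y_j)/\rho_j .
$$
Along a subsequence, $\mu_j\rightharpoonup\mu_\infty$. Moreover
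$$
U_{\mu_j}(x,t)=U_\mu(y_j+\rho_jx,\rho_j^2t)\to U_\infty(x,t):=g_t*\mu_\infty(x)
$$
locally uniformly. Comparing with a fixed small time by monotonicity gives $U_\infty\le\Theta_\mu(y_0)=1$. Comparing with time zero, and using the continuity of $\Theta_\mu|_S$ at $y_0$, gives
$$
U_\infty(z,t)=1\quad\text{for all }t>0\text{ and every limit }z\text{ of points }z_j\in S_j. \tag{5.1}
$$
This applies to $z=0$ and to every $z\in\operatorname{supp}\mu_\infty$.

Let $\Sigma_t=(2t)^{-1}\int z\otimes z\,g_t(z)\,d\mu_\infty(z)$. Since $U_\infty(\cdot,t)$ is maximal at $0$, its gradient vanishes there, and its Hessian $(\Sigma_t-I)/2t$ is nonpositive. Also, $\partial_tU_\infty(0,t)=0$ gives $\operatorname{tr}\Sigma_t=k$.

We have $|D^3U_\infty|\le Ct^{-3/2}$. Taylor's formula and (5.1) therefore yield
$$
\langle(I-\Sigma_t)z,z\rangle\le C|z|^3t^{-1/2},\qquad z\in\operatorname{supp}\mu_\infty .
$$
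Any limit of $\Sigma_t$ as $t\to\infty$ is thus the identity on $P=\operatorname{span}(\operatorname{supp}\mu_\infty)$, and it vanishes on $P^\perp$. Hence $k=\dim P$ is an integer.

On $P$, the function $U_\infty$ is the $k$-dimensional heat flow of $\mu_\infty$. So $U_\infty\le1$ implies $\mu_\infty\le\mathcal H^k|_P$, and $U_\infty(0,t)=1$ forces equality. Then $U_\infty(z,t)=e^{-\operatorname{dist}(z,P)^2/4t}$. Together with (5.1), this shows that $S_j\to P$ locally in Hausdorff distance.

Consequently there is $\rho_*>0$ with the following property:

> (F) For $y\in S\cap B(y_0,\rho_*)$ and $\rho\le\rho_*$, the set $(S-y)\cap\overline B_\rho$ is within Hausdorff distance $\rho/(100k)$ of a centered $k$-disk of radius $\rho$.

In particular, if this set lies within $a\rho$ of two linear $k$-planes, the angle between them is at most $Ca$.

**Step 2** (Tilted monotonicity). For $y\in S$ and $\zeta\ne0$, let
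$$
I(t)=\int g_t(z-y)e^{\langle\zeta,z-y\rangle}d\mu(z)=e^{t|\zeta|^2}U_\mu(y+2t\zeta,t).
$$
By (2.3) and (3.1), for every $\beta\in(0,1)$,
$$
(\log I)'\ge|\zeta|^2+2\langle\zeta,s_\mu\rangle+(1-\beta)|s_\mu|^2-\kappa-\frac{h^2}{4\beta}
\ge-\frac{\beta|\zeta|^2}{1-\beta}-\kappa-\frac{h^2}{4\beta}.
$$
Choose $\beta=h/(h+2|\zeta|)$. Since $I(0^+)=\Theta_\mu(y)$, we obtain
$$
\Theta_\mu(y)\le e^{t(\kappa+h^2/4+h|\zeta|)}\int g_t(z-y)e^{\langle\zeta,z-y\rangle}d\mu(z),\qquad 0<t\le T. \tag{5.2}
$$

**Step 3** (Decay of flatness). Define
$$
w(y,\rho)=\min_P\ \sup_{z\in S\cap\overline B(y,\rho)}\frac{\operatorname{dist}(z-y,P)}{\rho}\ \le1,
$$
where $P$ ranges over linear $k$-planes. We claim that $w(y,\rho)\le C\rho^\alpha$ for all $\rho>0$ and all $y\in S$ near $y_0$.

Suppose not. Then there are $y_j\to y_0$ in $S$ and $\bar\rho_j>0$ such that
$$
\Lambda_j=\sup_{\rho\ge\bar\rho_j}\rho^{-\alpha}w(y_j,\rho)\to\infty .
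$$
Choose $\rho_j\ge\bar\rho_j$ with $w_j:=w(y_j,\rho_j)\ge\Lambda_j\rho_j^\alpha/2$. Then $\rho_j\to0$ and $\rho_j/w_j\to0$. By Step 1, $w_j\to0$. Furthermore,
$$
w(y_j,A\rho_j)\le2A^\alpha w_j\qquad\text{for all }A\ge1 .
$$

Rescale as in Step 1. Rotate so that an optimal plane at scale $\rho_j$ is $\mathbb R^k\times\{0\}$, and write $z=(z',z'')$. Comparing optimal planes at consecutive dyadic scales by (F) gives
$$
|z''|\le Cw_j(1+|z|)^{1+\alpha},\qquad z\in S_j, \tag{5.3}
$$
for $|z|\le\rho_*/(2\rho_j)$. For larger $|z|$ and large $j$ we have $w_j|z|^\alpha\ge1$, so (5.3) holds there too.

Put $f_j(z)=z''/w_j$. Along a subsequence,
$$
\mu_j\rightharpoonup\mathcal H^k|_{\mathbb R^k},\qquad f_j\mu_j\rightharpoonup f\,\mathcal H^k|_{\mathbb R^k},\qquad |f(x)|\le C(1+|x|)^{1+\alpha}.
$$
Suppose that $z_j\in S_j$, $z_j\to x$ and $f_j(z_j)\to a$ along a further subsequence. Fix $t>0$ and $\omega\in\mathbb R^{d-k}$ with $0<|\omega|\le1$. Apply (5.2) at the point $y_j+\rho_jz_j$, at time $\rho_j^2t$, with $\zeta=(0,\omega)/(\rho_jw_j)$. The prefactor tends to $1$ because $\rho_j/w_j\to0$. Hence
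$$
1-o(1)\le\int g_t(z-z_j)\,e^{\langle\omega,f_j(z)-f_j(z_j)\rangle}d\mu_j(z).
$$
Expand the exponential to first order. By (5.3) and $1+\alpha<2$, the remainder integrates to $O(|\omega|^2)$, uniformly in $j$. In the limit,
$$
0\le\langle\omega,(g_t*f)(x)-a\rangle+C|\omega|^2 ,
$$
where the convolution is taken in $\mathbb R^k$. Thus $a=(g_t*f)(x)$ for every $t>0$.

Every $x\in\mathbb R^k$ arises in this way. So $g_t*f$ is independent of $t$, and hence harmonic. It has subquadratic growth, and taking $z_j=0$ shows that it vanishes at the origin. It is therefore a linear map $\ell$. We have shown that
$$
\sup_{z\in S_j\cap\overline B_1}|z''-w_j\ell(z')|=o(w_j),
$$
which contradicts the definition of $w_j$. This proves the claim.

**Step 4** (Conclusion). By Step 3 and (F), the optimal planes at $y$ converge to a plane $P_y$ as $\rho\to0$. For $y,z\in S$ near $y_0$, the same comparison gives
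$$
\operatorname{dist}(z-y,P_y)\le C|z-y|^{1+\alpha},\qquad \angle(P_y,P_z)\le C|z-y|^\alpha .
$$
Near $y_0$, the set $S$ is therefore a graph over a relatively closed subset $F$ of a disk in $y_0+P_{y_0}$. The graph map is differentiable, with $\alpha$-Hölder derivative.

If $y_0$ were not interior to $F$, an open disk disjoint from $F$ would touch $F$ near $y_0$. At the corresponding point of $S$, all blow-ups would lie in a half-plane, contradicting (F). Hence $S$ is a $C^{1,\alpha}$ submanifold near $y_0$. The growth bound and Lebesgue's differentiation theorem give $\mu=\Theta_\mu\mathcal H^k|_S$ there.

Finally, an upper semicontinuous real function on a compact metric space is continuous on a dense set. This gives the last assertion. ∎

### 5.3. Proof of Theorem 4.1

Constants now depend only on $k$ and $L$. We use two standard consequences of the reach bound. First, by [9, Thm. 4.18],
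$$
|\langle n,y-q\rangle|\le\tfrac L2|n|\,|y-q|^2\qquad\text{for }y,q\in M,\ n\perp T_qM. \tag{5.4}
$$
Second, $c\rho^k\le\sigma(B(q,\rho))\le C\rho^k$ for $q\in M$ and $\rho\le1/(4L)$; see [1]. Since $\sigma(M)\le e^L$, the upper bound holds for all centers and all radii. It follows that
$$
\int\big(1+|x-z|^2/t\big)^2g_t(x-z)\,d\sigma(x)\le C\qquad\text{for all }z\in\mathbb R^d,\ t>0 .
$$
We use this bound without further comment.

Let $\Pi:\mathbb R^d\to M$ be a Borel choice of nearest point, and put $\phi_t=\min\{1,d_M^2/t\}$. We have
$$
\phi_t/5\le1-e^{-d_M^2/4t}\le\phi_t .
$$
The proof rests on two lemmas, which are proved in Section 5.5. The first says that $g_t$ behaves on $M$ like a heat semigroup.

**Lemma 5.1.** *Let $t>0$, $y,q\in M$ and $z\in\mathbb R^d$.*

(a) $|g_t*\sigma(q)-1|\le Ct$, *and* $\big|\int(x-q)g_t(x-q)\,d\sigma(x)\big|\le Ct$.

(b) $\big|g_t(y-z)-e^{-d_M(z)^2/4t}g_t(y-\Pi z)\big|\le C\sqrt{t\phi_t(z)}\;g_{8t}(y-\Pi z)$.

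(c) *For $m=1,2$, the kernel*
$$
\Gamma_{m,t}(y,q)=g_{(m+1)t}(y-q)-\int g_t(y-x)g_{mt}(x-q)\,d\sigma(x)
$$
*satisfies* $|\Gamma_{m,t}(y,q)|\le Ct\,g_{6t}(y-q)$.

The second lemma contains the only use of randomness. Set
$$
\sigma_N=\frac1N\sum_i\frac{\delta_{Y_i}}{\theta(Y_i)},\qquad E_t=g_t*(\sigma_N-\sigma),\qquad \eta(t)=(r^2/t)^{k/4}.
$$

**Lemma 5.2.** *With probability at least $1-1/N$, for all $q\in M$, $t\in[r^2,1]$ and $m=1,2$,*
$$
|E_t(q)|\le C\eta(t),\qquad \Big|\int\Gamma_{m,t}(y,q)\,d(\sigma_N-\sigma)(y)\Big|\le Ct\,\eta(t).
$$

We work on this event. By Lemma 5.1(a),(b) and $\sigma_N(M)\le e^L$, there is $K_1=K_1(k,L)\ge1$ such that
$$
g_t*\sigma_N\le C\ \text{ on }\mathbb R^d\ \text{ for }t\ge r^2,\qquad
g_t*\sigma_N\ge\tfrac12\ \text{ on }M\ \text{ for }K_1r^2\le t\le1/K_1. \tag{5.5}
$$

Assertion (i) follows from (2.4) by summing over the $N$ balls.

For (ii) and (iii), let $t_0=Kr^2$, where $K\ge2K_1$ is a large constant fixed in Steps 3 and 4. Until then, $C$ is independent of $K$, while $C_K$ may depend on it. We may assume $\gamma\le1$ and $t_0\le1/K_1$, since otherwise the claims are trivial after enlarging the final constant. Note that $(1+\lambda)t_0\le K\gamma$.

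Write
$$
U_t=U_\mu(\cdot,t),\qquad \nu=\Pi_\#\mu,\qquad V_t=g_t*\nu,\qquad D_t=\int\phi_t\,d\mu,\qquad D=D_{t_0}.
$$
The function $D_t$ is nonincreasing in $t$, and $tD_t$ is nondecreasing. Let $\|\cdot\|_\sigma$ and $\|\cdot\|_N$ denote the norms of $L^1(\sigma)$ and $L^1(\sigma_N)$.

**Step 1** (The constraint controls increments between scales). By Lemma 5.1(b) and $\sqrt{t\phi_t}\le t+\phi_t$,
$$
\|U_t-V_t\|_\sigma\le C(t+D_t)\quad(t>0),\qquad \|U_t-V_t\|_N\le C(t+D_t)\quad(t\ge r^2). \tag{5.6}
$$
For $t\le1/2$, monotonicity gives $U_t-U_{2t}\le\lambda tU_t$. Since $\|U_t\|_\sigma\le C$, the positive part of $V_t-V_{2t}$ has norm at most $C((1+\lambda)t+D_t)$. On the other hand, Lemma 5.1(a) gives $|\int(V_t-V_{2t})\,d\sigma|\le Ct$. The one-sided bound therefore becomes two-sided:
$$
\|V_t-V_{2t}\|_\sigma\le C\big((1+\lambda)t+D_t\big),\qquad 0<t\le\tfrac12. \tag{5.7}
$$

**Step 2** (The model cannot fit the sampling noise). By the definition of $\Gamma_{m,t}$,
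$$
\int(E_{2t}-E_{3t})\,d\nu=\int E_t\,(V_t-V_{2t})\,d\sigma+\iint(\Gamma_{1,t}-\Gamma_{2,t})(y,q)\,d(\sigma_N-\sigma)(y)\,d\nu(q).
$$
For $r^2\le t\le1/2$, Lemma 5.2 and (5.7) bound the absolute value of the right side by $C\eta(t)((1+\lambda)t+D_t)$.

Let $t_j=(3/2)^jt_0$, and let $n$ be the last index with $t_n\le1$. Apply the bound with $t=t_j/2$ for $j<n$, and use $D_{t_j/2}\le2D$. Telescoping gives
$$
\Big|\int E_{t_0}\,d\nu\Big|\le C\eta(t_n)+C\sum_{j<n}\eta(t_j)\big((1+\lambda)t_j+D\big).
$$
We have $\eta(t_n)\le Cr^{k/2}\le C\gamma_N$ and $\sum_j\eta(t_j)\le CK^{-k/4}$.

The numbers $t_j\eta(t_j)=r^{k/2}t_j^{1-k/4}$ form a geometric sequence. It is decreasing for $k\ge5$, constant for $k=4$, and increasing for $k\le3$. In each case its sum over $j<n$ is at most $C\gamma_N$. Thus
$$
\Big|\int E_{t_0}\,d\nu\Big|\le C\gamma+CK^{-k/4}D. \tag{5.8}
$$

**Step 3** (Mass away from the manifold costs likelihood). Put $a_i=U_{t_0}(Y_i)/\theta(Y_i)$. Both $\mu$ and $u_0$ satisfy the constraint, and $\Theta_{u_0}=\theta$ on $M$. Monotonicity therefore gives
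$$
U_\mu(Y_i,\tau)\le e^{\lambda t_0}U_{t_0}(Y_i),\qquad U_{u_0}(Y_i,\tau)\ge e^{-\lambda t_0}\theta(Y_i).
$$
The hypothesis on the loss yields $\frac1N\sum_i\log a_i\ge-C_K\gamma$. Since $\log a\le(a-1)-(\sqrt a-1)^2$,
$$
\frac1N\sum_i(\sqrt{a_i}-1)^2\le C_K\gamma+\int(g_{t_0}*\sigma_N)\,d\mu-1. \tag{5.9}
$$
Let $B=g_{t_0}*\sigma_N$. By Lemma 5.1(b), (5.5) and Young's inequality,
$$
B(z)\le B(\Pi z)-\tfrac1{10}\phi_{t_0}(z)+C\sqrt{t_0\phi_{t_0}(z)}\le B(\Pi z)-\tfrac1{20}\phi_{t_0}(z)+Ct_0 .
$$
On $M$ we have $B\le1+Ct_0+E_{t_0}$. Inserting these bounds and (5.8) into (5.9) gives
$$
\frac D{20}+\frac1N\sum_i(\sqrt{a_i}-1)^2\le C_K\gamma+CK^{-k/4}D .
$$
For $K$ large, the last term is absorbed. Therefore
$$
D+\frac1N\sum_i(\sqrt{a_i}-1)^2\le C_K\gamma. \tag{5.10}
$$
Since $D_{r^2}\le KD$, this proves (ii).

**Step 4** (From the sample to the whole manifold). By (5.10) and the Cauchy–Schwarz inequality,
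$$
\|U_{t_0}-\theta\|_N=\frac1N\sum_i|a_i-1|\le C_K\sqrt\gamma .
$$
By (5.6), the same bound holds for $\|V_{t_0}-\theta\|_N$. Define on $M$
$$
f=V_{t_0/2}-\theta,\qquad F(y)=\int g_{t_0/2}(y-x)f(x)\,d\sigma(x).
$$
Lemma 5.1(a),(c) and the Lipschitz bound on $\theta$ give
$$
|F-(V_{t_0}-\theta)|\le C\big(t_0V_{3t_0}+\sqrt{t_0}\big).
$$
Together with (5.5), (5.7) and (5.10), this implies
$$
\|F\|_N\le C_K\sqrt\gamma,\qquad \|f\|_\sigma\le\|F\|_\sigma+C_K\sqrt\gamma. \tag{5.11}
$$

Let $\bar t=K_1r^2$. The lower bound in (5.5) gives
$$
\|F\|_\sigma\le C\|F\|_N+2\iint|F(x)-F(y)|\,g_{\bar t}(x-y)\,d\sigma(x)\,d\sigma_N(y).
$$
To estimate the double integral, use the two Gaussian bounds
$$
|g_{t_0/2}(x-q)-g_{t_0/2}(y-q)|\le C\frac{|x-y|}{\sqrt{t_0}}\big(g_{t_0}(x-q)+g_{t_0}(y-q)\big),
$$
$$
|x-y|\,g_{\bar t}(x-y)\le C\sqrt{\bar t}\;g_{2\bar t}(x-y).
$$
With the upper bound in (5.5), they show that the double integral is at most $C\sqrt{K_1/K}\,\|f\|_\sigma$.

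We now fix $K$ so large that this term can also be absorbed, using (5.11). Then $\|f\|_\sigma\le C\sqrt\gamma$, and (5.7) gives
$$
\|V_{t_0}-\theta\|_\sigma\le C\sqrt\gamma. \tag{5.12}
$$

**Step 5** (Below the sample spacing). For $t\le t_0$ we have $D_t\le Dt_0/t\le C\gamma r^2/t$. Summing (5.7) over dyadic scales and using (5.12), we obtain, for every $t'=2^{-j}t_0$,
$$
\|V_{t'}-\theta\|_\sigma\le C\big(\sqrt\gamma+\gamma r^2/t'\big). \tag{5.13}
$$

Fix $0<t\le r^2$. For a unit vector $e$, one has $\|\partial_eG_t\|_{L^1}\le t^{-1/2}$ and $\|\partial_e^2G_t\|_{L^1}\le t^{-1}$ in every dimension. The first bound gives
$$
\|G_t*\mu-G_t*\nu\|_{L^1}\le\int\min\{2,d_M/\sqrt t\}\,d\mu\le2\sqrt{D_t}\le C\sqrt\gamma\,r/\sqrt t .
$$
Next, for $q\in M$, expand $G_t(\cdot-x)$ to first order around $x=q$ and integrate against $g_{t'}(x-q)\,d\sigma(x)$. By Lemma 5.1(a),
$$
\Big\|G_t(\cdot-q)-\int G_t(\cdot-x)g_{t'}(x-q)\,d\sigma(x)\Big\|_{L^1}\le C\Big(t'+\frac{t'}{\sqrt t}+\frac{t'}t\Big)\le C\frac{t'}t .
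$$
Integrating against $\nu$ gives $\|G_t*\nu-G_t*(V_{t'}\sigma)\|_{L^1}\le Ct'/t$. Combining these estimates with (5.13),
$$
\|u_\mu(t)-u(t)\|_{L^1}\le C\Big(\frac{\sqrt\gamma\,r}{\sqrt t}+\frac{t'}t+\frac{\gamma r^2}{t'}+\sqrt\gamma\Big).
$$
Choose the dyadic time $t'$ within a factor $2$ of $r\sqrt{\gamma t}$, which is possible because $r\sqrt{\gamma t}\le t_0$. This proves (iii) for $t\le r^2$. For larger $t$, it follows from the $L^1$ contraction of the heat flow. ∎

### 5.4. Proof of Theorem 4.6

Fix a smooth closed hypersurface $M_0\subset\mathbb R^{k+1}\subset\mathbb R^d$ whose intersection with $[-1,2]^k\times[-1,1]$ is $[-1,2]^k\times\{0\}$. Let $\ell=1/\lceil N^{1/k}\rceil$, and divide $[0,1]^k$ into cubes $I_j$ of side $\ell$ and center $x_j$.

Fix a nonzero smooth function $\psi\ge0$, supported in $(-\frac12,\frac12)^k$, with small $C^2$ norm. For signs $\omega_j=\pm1$, replace $[0,1]^k\times\{0\}$ by the graph of
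$$
\sum_j\omega_j\,\ell^2\,\psi\big((x-x_j)/\ell\big).
$$
The resulting manifolds are images of $M_0$ under diffeomorphisms that are uniformly $C^2$-close to the identity. Their reaches are thus uniformly bounded below [9, Thm. 4.19]. Their area is independent of $\omega$ and lies between $3$ and a constant depending on $k$. Their uniform probability measures $u_0^\omega$ therefore satisfy Assumption A for suitable $L$ and $R$.

Each graph patch has mass at most $2/(3N)$. Hence a given patch contains no sample with probability at least $1/3$.

Let $\chi_j(x)=\mathbf 1_{I_j}(x_1,\dots,x_k)\operatorname{sign}(x_{k+1})$. Changing $\omega_j$ from $-1$ to $1$ changes $\int\chi_j\,u^\omega(t)\,dx$ by $2b$, where
$$
b=\int_{\text{upper patch }j}\mathbb P\big(y'+\sqrt{2t}\,Z\in I_j\big)\operatorname{erf}\Big(\frac{y_{k+1}}{2\sqrt t}\Big)\,du_0^\omega(y).
$$
Here $y'=(y_1,\dots,y_k)$ and $Z$ is a standard Gaussian vector in $\mathbb R^k$. Since $\sqrt t\le2\ell$, the probability in the integrand is bounded below. Also, $y_{k+1}\ge c\ell^2$ on a fixed fraction of the patch. Thus
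$$
b\ge c\,\ell^k\min\{1,\ell^2/\sqrt t\}.
$$

Take the signs independent and uniform. Given the other signs and a sample that avoids patch $j$, the sign $\omega_j$ is still uniform. Every estimator therefore satisfies
$$
\mathbb E\Big|\int\chi_j\,(\hat w-u^\omega(t))\,dx\Big|\ge b/3 .
$$
The functions $\chi_j$ are bounded by $1$ and have essentially disjoint supports. Summing over the $\ell^{-k}$ cubes proves the theorem. ∎

### 5.5. Proofs of the auxiliary lemmas

*Proof of Lemma 5.1.* (a) Put $\xi=(x-q)/2t$ and $g=g_t(x-q)$. Apply the divergence theorem on $M$ to $g\xi$, and to $g$ times constant vectors. This gives
$$
\partial_t(g_t*\sigma)(q)=\int\big(|\xi^\perp|^2+\langle\xi^\perp,H\rangle\big)g\,d\sigma,\qquad
\int\xi\,g\,d\sigma=\int(\xi^\perp+H)\,g\,d\sigma .
$$
By (5.4), $|\xi^\perp|\le L|x-q|^2/4t$. Both right sides are therefore bounded by $C$. Since $g_t*\sigma(q)\to1$ as $t\to0^+$, part (a) follows.

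(b) Write $q=\Pi z$, $n=z-q$ and $\delta=|n|$. The vector $n$ is normal to $M$ at $q$, and
$$
g_t(y-z)=e^{-\delta^2/4t}\,g_t(y-q)\,e^{\langle n,y-q\rangle/2t}.
$$
If $\delta\le1/(2L)$, then (5.4) gives
$$
\big|e^{\langle n,y-q\rangle/2t}-1\big|\le L\delta\,\frac{|y-q|^2}{4t}\,e^{|y-q|^2/8t}.
$$
The difference in (b) is then at most $C\delta e^{-\delta^2/4t}g_{8t}(y-q)$.

If $\delta>1/(2L)$, use $|y-z|\ge\delta$ and $|y-z|\ge|y-q|/2$. They give $|y-z|^2\ge\delta^2/2+|y-q|^2/8$. Both terms in (b) are then at most $Ce^{-\delta^2/8t}g_{8t}(y-q)$, and $1\le2L\delta$.

In both cases we conclude from $\delta e^{-\delta^2/8t}\le C\min\{\delta,\sqrt t\}=C\sqrt{t\phi_t(z)}$.

(c) Let $t'=mt/(m+1)$ and $p=(my+q)/(m+1)$. Completing the square gives the exact formula
$$
\Gamma_{m,t}(y,q)=g_{(m+1)t}(y-q)\,\big(1-g_{t'}*\sigma(p)\big).
$$
By (a) and (b), $|1-g_{t'}*\sigma(p)|\le C\big(t+d_M(p)^2/t\big)$.

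It remains to bound $d_M(p)$. Let $w=\Pi p$ and $n=p-w$. The point $p$ lies on the segment $[y,q]$, and both $y$ and $q$ are within $2|y-q|$ of $w$. By (5.4),
$$
|n|^2=\langle n,p-w\rangle\le\max_{x\in\{y,q\}}\langle n,x-w\rangle\le2L|n|\,|y-q|^2 .
$$
Thus $d_M(p)\le2L|y-q|^2$, and
$$
|\Gamma_{m,t}(y,q)|\le Ct\big(1+|y-q|^4/t^2\big)g_{(m+1)t}(y-q)\le Ct\,g_{6t}(y-q).\qquad\blacksquare
$$

*Proof of Lemma 5.2.* Let $f$ be one of the functions $g_t(\cdot-q)$ or $t^{-1}\Gamma_{m,t}(\cdot,q)$. By Lemma 5.1, $|f|\le Ct^{-k/2}$ and $\int|f|\,d\sigma\le C$.

The variables $f(Y_i)/\theta(Y_i)$ have mean $\int f\,d\sigma$. Their absolute values and their variances are at most $Ct^{-k/2}$. Moreover, $\eta(t)^2=t^{-k/2}\log N/N\le1$. For $A\ge1$, Bernstein's inequality therefore gives
$$
\mathbb P\Big(\Big|\int f\,d(\sigma_N-\sigma)\Big|>A\eta(t)\Big)\le2N^{-cA}.
$$

These functions are Lipschitz in $(q,t)\in M\times[r^2,1]$ with constant $CN^{C}$, uniformly in their argument. By the lower volume bound, $M\times[r^2,1]$ has a net of mesh $N^{-C-1}$ and cardinality at most $C'N^{C'}$, with $C'$ depending only on $k$ and $L$. Take a union bound over the net, with $A$ large. The approximation error is $O(1/N)$, and $1/N\le\eta(t)$. ∎

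## 6. Conclusions and perspectives

**6.1. Conclusions.** The leading constant in the Li–Yau inequality determines what maximum likelihood learns. With the constant $d$, it returns the training set. With the codimension of a regular data manifold, it returns a distribution that avoids the training points and fits the manifold at a finer scale than their spacing. For $k\ge4$, its heat flow is optimal at small noise up to logarithms.

The mechanism is estimate (5.7). A one-sided inequality, combined with conservation of mass, controls the whole increment between consecutive noise levels. This leaves the model too little freedom to follow the sampling noise.

**6.2. Perspectives.** The following questions remain open.

- *Low dimensions.* We do not know whether the exact minimizer attains the rate of Theorem 4.6 for $k\le3$.
- *The denoising loss.* Step 3 of Section 5.3 evaluates the model at clean data points. It does not apply to denoising score matching.
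- *Computation.* The convex program is infinite-dimensional, and we give no algorithm for it. A natural first question is how many of the pointwise constraints must be enforced.
- *Singular data.* The constraint admits crossings, while our rates require positive reach and no boundary. It would be useful to obtain rates for all data satisfying (3.1).
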